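\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\begin{center}
\textbf{\LARGE{How Closely Differences of Lehmer Means Can Bound the Jensen--Shannon Divergence}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In 2011, Taneja \cite{tan1} bounded the Jensen--Shannon divergence on both sides by differences from a list of thirteen means, seven of which are Lehmer means with orders in $\frac12\mathbb Z$. We determine how far these bounds can be improved by adding Lehmer means to the list. Let the added orders be $1\pm\lambda$, for finitely many $\lambda>0$, and put $\tau=\sum1/\lambda$. Then every linear combination of the differences has worst-case relative error at least $c/\sqrt{1+\tau}$. For $n$ orders in $\frac12\mathbb Z$ this gives $c/\sqrt{\ln n}$. For Lehmer means alone, with all $\lambda\ge1/2$, the least error is $\tau^{\Theta-1+o(1)}$ as $\tau\to\infty$, where $\Theta$ is the supremum of the real parts of the zeros of the zeta function. In that setting the exponent $1/2$ is therefore sharp if and only if the Riemann hypothesis holds. We also prove, unconditionally, that the Lehmer means of orders $1+k/2$, for integers $|k|\le n$, determine the Jensen--Shannon divergence of two distributions up to a worst-case additive error of exact order $1/\ln n$.
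\end{abstract}

\section{Gini Means and Lehmer Means}

For $a,b>0$ and $r\ne s$, Gini's mean \cite{gin} is
\[
E_{r,s}(a,b)=\left(\frac{a^r+b^r}{a^s+b^s}\right)^{1/(r-s)}.
\]
Its best known subfamilies are the \textit{power means} $B_r=E_{r,0}$ and the \textit{Lehmer means} $K_r=E_{r,r-1}$ \cite{leh}. Taneja \cite{tan1} worked with the thirteen means
\begin{equation}\label{list}
P_1\le P_2\le P_3\le H\le P_4\le G\le N_1\le N_3\le N_2\le A\le\{P_5,\,S\}\le P_6 .
\end{equation}
Seven of them are Lehmer means:
\[
(P_1,P_2,P_3,H,G,A,P_6)=(K_{-2},K_{-1},K_{-1/2},K_0,K_{1/2},K_1,K_2).
\]
The others are $P_4=B_{-1/2}$, $P_5=E_{1/2,1}$, $S=B_2$, $N_1=(A+G)/2$, $N_2=\sqrt{AN_1}$ and $N_3=(2A+G)/3$.

Write $D_{MM'}=M-M'$ for the difference of two means, and put
\[
I(a,b)=\frac12\left[a\ln\frac{2a}{a+b}+b\ln\frac{2b}{a+b}\right].
\]
Summed over the coordinates of two probability distributions, $I$ becomes the \textit{Jensen--Shannon divergence}. The chains of inequalities in \cite{tan1} contain
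\begin{equation}\label{chain}
\tfrac12D_{AH}\le\tfrac13D_{P_6G}\le\tfrac23D_{AP_4}\le I\le4D_{N_2N_1}\le\tfrac43D_{N_2G}\le D_{AG}.
\end{equation}
As $b/a\to0$, the two neighbours of $I$ are about $0.96\,I$ and $1.20\,I$. Taneja later refined such bounds by combining several differences \cite{tan2,tan3}. One example from \cite{tan3} is
\begin{equation}\label{nested}
I\le\tfrac{32}9D_{N_2N_1}+\tfrac1{18}D_{AH}.
\end{equation}

We ask how far this process can go if arbitrary real coefficients are allowed and further Lehmer means are added to (\ref{list}). For $\lambda>0$ we have
\begin{equation}\label{L}
L_\lambda:=K_{1+\lambda}-A=A-K_{1-\lambda}=\frac{a-b}2\cdot\frac{a^\lambda-b^\lambda}{a^\lambda+b^\lambda},
\end{equation}
and we put $L_\infty=|a-b|/2$. For a finite set $\Lambda\subset(0,\infty)$, let $V(\Lambda)$ be the real span of the $L_\lambda$, $\lambda\in\Lambda$. Let $V^*(\Lambda)$ be the span of all differences among the means $K_{1\pm\lambda}$ $(\lambda\in\Lambda)$, the thirteen means (\ref{list}), the maximum and the minimum. Since $P_5-P_4=2(A-G)$, the space $V^*(\Lambda)$ is spanned by
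\begin{equation}\label{gen}
D_{GP_4},\quad D_{SA},\quad D_{N_2N_1},\quad L_\infty,\quad L_\lambda\ \ (\lambda\in\Lambda\cup\Lambda^\circ),
\end{equation}
where $\Lambda^\circ=\{\frac12,1,\frac32,2,3\}$. Define
\[
\varepsilon(\Lambda)=\inf_{D\in V(\Lambda)}\ \sup_{a\ne b}\frac{|I(a,b)-D(a,b)|}{I(a,b)},
\qquad
\tau=\tau(\Lambda)=\sum_{\lambda\in\Lambda}\frac1\lambda,
\]
and define $\varepsilon^*(\Lambda)\le\varepsilon(\Lambda)$ in the same way from $V^*(\Lambda)$. Every upper or lower bound for $I$ from $V^*(\Lambda)$, such as those in (\ref{chain}) and (\ref{nested}), has worst-case relative error at least $\varepsilon^*(\Lambda)$.

Let $\Theta\in[\frac12,1]$ be the supremum of the real parts of the zeros of the Riemann zeta function. We shall prove the following.
\begin{itemize}
\item[(i)] $\varepsilon^*(\Lambda)\ge c/\sqrt{1+\tau}$ for every finite $\Lambda$, with an absolute $c>0$ (Theorem \ref{lower}). With orders in $\frac12\mathbb Z$, a small relative error $\epsilon$ thus needs at least $\exp(c'/\epsilon^2)$ means. Nonlinear bounds are subject to the same limit (Theorem \ref{pairs}).
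\item[(ii)] $\varepsilon(\Lambda)=\tau^{\Theta-1+o(1)}$ as $\tau\to\infty$, uniformly over finite $\Lambda\subset[\frac12,\infty)$ (Theorem \ref{upper}).
\item[(iii)] For $\Lambda=\{\frac12,1,\dots,\frac n2\}$, the best worst-case additive error over probability distributions has exact order $1/\ln n$ (Theorem \ref{additive}).
\end{itemize}
Some restriction on the added means is needed, since $(B_r-A)/(r-1)\to I$ as $r\to1$. We treat only added Lehmer means.

We know of no earlier estimate of $\varepsilon(\Lambda)$ or $\varepsilon^*(\Lambda)$ for growing $\Lambda$. For comparison, the first $n$ terms of Tops\o e's series \cite{top}
\[
I(a,b)=\sum_{k\ge1}\frac1{4k(2k-1)}\,\frac{(a-b)^{2k}}{(a+b)^{2k-1}}
\]
have relative error $O(1/n)$. So the logarithmic rates come from the means and not from $I$.

The closest earlier work is in number theory. Salem \cite{sal} showed that, for $0<\sigma<1$, the dilates of $t^{\sigma-1}/(e^t+1)$ are complete in $L^1(0,\infty)$ exactly when $\zeta$ has no zero on the line $\Re s=\sigma$. By (\ref{L}), the same kernel underlies the Lehmer means. In the related Nyman--Beurling problem, zeros on the critical line were used to obtain lower bounds in \cite{bbls,bur}; see \cite{bae} for other kernels. In those criteria the Riemann hypothesis decides whether approximation is possible. Here it is possible unconditionally, and the zeros determine the rate. The role of $\tau$, and the use of Blaschke products below, come from M\"untz approximation \cite{be}.

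The constants implied by $\ll$ and $\asymp$ are absolute unless a subscript says otherwise. Standard facts about $\zeta$ can be found in \cite{tit}.

\section{Mellin Transforms of Differences of Means}

Each function $D$ that we consider is symmetric and homogeneous of degree one. Hence
\[
D(a,b)=|a-b|\,F_D\bigl(|\ln(a/b)|\bigr),\qquad F_D(t)=\frac{D(1,e^{-t})}{1-e^{-t}},\quad t>0 .
\]
The formulas below show that $F_D$ is bounded and tends exponentially fast to a limit $F_D(\infty)$. We put
\[
f_D=F_D-F_D(\infty),\qquad Z_D(s)=\frac1{\Gamma(s)}\int_0^\infty f_D(t)\,t^{s-1}dt,\quad \Re s>0,
\]
and write $F_{SA}$ for $F_{D_{SA}}$, and so on. In this section $x=e^{-t}$, $y=e^{-t/2}$ and $s=\beta+i\gamma$. Throughout the paper,
\[
\phi(t)=\frac1{e^t+1},\qquad \eta(s)=\sum_{k\ge1}\frac{(-1)^{k-1}}{k^s}=(1-2^{1-s})\zeta(s).
\]
The entire function $\eta$ vanishes at the nontrivial zeros of $\zeta$ and at $\rho_0=1+2\pi i/\ln2$.

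\begin{enumerate}
\item \textbf{For $L_\lambda$:} By (\ref{L}), $F_{L_\lambda}(t)=\frac12\tanh(\lambda t/2)=\frac12-\phi(\lambda t)$. The Mellin transform of $\phi$ is $\Gamma(s)\eta(s)$, so
\begin{equation}\label{ZL}
Z_{L_\lambda}(s)=-\lambda^{-s}\eta(s).
\end{equation}
Also $F_{L_\infty}=\frac12$ and $f_{L_\infty}=0$.

\item \textbf{For $D_{GP_4}$:} Here
\[
F_{GP_4}(t)=\frac{y(1-y)}{(1+y)^3}=\sum_{k\ge1}(-1)^{k-1}k^2y^k .
\]
Termwise integration for $\beta>3$ and analytic continuation give $Z_{GP_4}(s)=2^s\eta(s-2)$. By the functional equation of $\zeta$,
\begin{equation}\label{ZP}
|Z_{GP_4}(\tfrac12+i\gamma)|\asymp\gamma^2\qquad(|\gamma|\to\infty).
\end{equation}

\item \textbf{For $D_{SA}$:} Expanding $\sqrt{1+x^2}$ gives $F_{SA}(t)=\sum_{k\ge0}c_kx^k$, where
\[
c_1=\frac1{\sqrt2}-1,\qquad c_{2k}=c_{2k+1}=-\frac1{\sqrt2}\sum_{j>k}\binom{1/2}j\quad(k\ge1).
\]
The last series alternates and its terms decrease in modulus. Its sum is therefore at most
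\[
\left|\binom{1/2}{k+1}\right|=\frac{4^{-k}}{2(k+1)}\binom{2k}k\le\frac1{2(k+1)\sqrt{\pi k}}
\]
in absolute value. It follows that
\[
\sum_{k\ge2}\frac{|c_k|}{\sqrt k}\le\frac1{2\sqrt\pi}\sum_{k\ge1}\frac1{k(k+1)}=0.282\ldots<0.292\ldots=|c_1|.
\]
Since $Z_{SA}(s)=\sum_{k\ge1}c_kk^{-s}$, we obtain
\begin{equation}\label{ZS}
0<|Z_{SA}(\tfrac12+i\gamma)|<1\qquad(\gamma\in\mathbb R).
\end{equation}

\item \textbf{For $D_{N_2N_1}$:} We have $D_{N_2N_1}(1,x)=\frac{1+y}2D_{SA}(1,y)$. Thus $F_{N_2N_1}(t)=\frac12F_{SA}(t/2)$, and
\begin{equation}\label{ZN}
Z_{N_2N_1}(s)=2^{s-1}Z_{SA}(s).
\end{equation}

\item \textbf{For $I$:} Directly from the definition,
\begin{equation}\label{FI}
2F_I(t)=\frac{1+x}{1-x}\ln\frac2{1+x}-\frac{tx}{1-x}=\frac t2-\coth\frac t2\,\ln\cosh\frac t2 .
\end{equation}
So $F_I$ is odd and analytic near $0$, with $F_I(t)=t/8+O(t^3)$, and $F_I(\infty)=\frac12\ln2$. Since $0<I\le D_{AG}=L_{1/2}$ for $a\ne b$, we get
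\begin{equation}\label{size}
0<F_I\le\tfrac12,\qquad F_I(t)\asymp\min(1,t).
\end{equation}
The coefficient of $x^k$ in $(1-x)^{-1}\ln\frac2{1+x}$ is $(-1)^k\int_0^1\frac{u^k}{1+u}\,du$. Hence
\begin{equation}\label{series}
F_I(t)=\frac{\ln2}2+\frac12\sum_{k\ge1}(\sigma_k-t)e^{-kt},\qquad
\sigma_k=\int_0^1(-u)^{k-1}\frac{1-u}{1+u}\,du,
\end{equation}
and $\sum|\sigma_k|=\ln2$. Therefore $2Z_I(s)=\sum\sigma_kk^{-s}-s\zeta(s+1)$. Both $|\zeta(s+1)|$ and its reciprocal are at most $\zeta(1+\beta)\le1+1/\beta$, so
\begin{equation}\label{ZI}
\frac{|s|}{1+1/\beta}-\ln2\le2|Z_I(s)|\le(1+1/\beta)|s|+\ln2 .
\end{equation}
\end{enumerate}

For $\alpha=(\alpha_0,\dots,\alpha_3)\in\mathbb R^4$, put
\[
U_\alpha=\alpha_0I+\alpha_1D_{GP_4}+\alpha_2D_{SA}+\alpha_3D_{N_2N_1}.
\]

\begin{lemma}\label{nonzero}
(i) $Z_I$ does not vanish at $\rho_0$ or at any nontrivial zero of $\zeta$.

\noindent (ii) If $Z_{U_\alpha}$ vanishes at every zero of $\zeta$ on the line $\Re s=\frac12$, then $\alpha=0$.
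\end{lemma}

\begin{proof}
(i) For $\rho_0$, use (\ref{ZI}) and $|\rho_0|>9$. A nontrivial zero $\beta+i\gamma$ has $|\gamma|>14$. By Kadiri's theorem \cite{kad}, there is no zero with $|\gamma|\ge2$ and $\beta\ge1-1/(6\ln|\gamma|)$. The zeros are symmetric about the critical line, so $1/\beta<6\ln|\gamma|$. Now (\ref{ZI}) applies, because
\[
\frac{|\gamma|}{1+6\ln|\gamma|}\ge\frac{14}{1+6\ln14}>0.8>\ln2 .
\]

(ii) By Hardy's theorem there are zeros $\frac12+i\gamma$ with $\gamma$ arbitrarily large. By (\ref{ZP}), (\ref{ZS}), (\ref{ZN}) and (\ref{ZI}), along these zeros $|Z_{GP_4}|\asymp\gamma^2$, $|Z_I|\asymp\gamma$, and the other two transforms are bounded. Hence $\alpha_1=0$, and then $\alpha_0=0$. At the first zero $\rho_1=\frac12+i\gamma_1$, $\gamma_1=14.13\ldots$, formulas (\ref{ZS}) and (\ref{ZN}) give $\alpha_2+\alpha_32^{\rho_1-1}=0$. Since $3\pi<\gamma_1\ln2<4\pi$, the number $2^{\rho_1-1}$ is not real. Thus $\alpha_2=\alpha_3=0$.
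\end{proof}

\section{Lower Bounds}

At a zero of $\eta$, the Mellin transform annihilates every $L_\lambda$. This alone gives no lower bound, because that functional is unbounded in the uniform norm. We need to know that a combination of the $L_\lambda$ cannot put much of its mass beyond $t\approx\tau$, whatever its coefficients are. For exponential sums this is a known principle; compare the infinite--finite range inequalities in \cite{erd} and the Bernstein inequality for model spaces \cite{dya}. The next lemma proves the form that we need and transfers it to $\phi$. Write
\[
W(f)=\left(\int_0^\infty f(t)^2\,t^3dt\right)^{1/2}.
\]

\begin{lemma}\label{local}
Let $f(t)=\sum_{\lambda\in\Lambda}c_\lambda\phi(\lambda t)$ and $g(t)=\sum_{\lambda\in\Lambda}c_\lambda e^{-\lambda t}$, with real $c_\lambda$. Then $W(g)\le3W(f)$, and
\[
\int_X^\infty f^2t^3\,dt\le\int_0^Xf^2t^3\,dt\qquad\text{for all }X\ge400\,\tau(\Lambda).
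\]
\end{lemma}

\begin{proof}
Integrals without limits are over $(0,\infty)$. We first prove, by induction on $|\Lambda|$, that
\begin{equation}\label{moment}
\int t\,g^2\le2\tau(\Lambda)\int g^2 .
\end{equation}
The empty set is trivial. Otherwise choose $p\in\Lambda$, and put $v=\sum c_\lambda e^{-\lambda t}/(p+\lambda)$. Then $g=pv-v'$, while $g_1=pv+v'$ involves only the exponents in $\Lambda\setminus\{p\}$. From $g^2-g_1^2=-2p(v^2)'$ we get
\[
\int(g^2-g_1^2)=2p\,v(0)^2\ge0,\qquad\int t\,(g^2-g_1^2)=2p\int v^2 .
\]
Moreover $\int g^2=p^2\int v^2+\int v'^2+p\,v(0)^2\ge p^2\int v^2$. Hence
\[
\int t\,g^2\le2\left(\tau-\frac1p\right)\int g_1^2+\frac2p\int g^2\le2\tau\int g^2,
\]
which is (\ref{moment}).

For $u>0$, the translate $g(u+\cdot)$ has the same exponents as $g$. So $\int_u^\infty(t-u)g^2dt\le2\tau\int_u^\infty g^2dt$. Multiplying by $u^2$ and integrating over $u>0$, we find
\begin{equation}\label{moment4}
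\int t^4g^2\le8\tau\int t^3g^2 .
\end{equation}

The Mellin transform of $f$ is $\eta$ times that of $g$. For $\Re s\ge2$ we have $|\eta(s)-1|\le\zeta(2)-1<\frac23$. Plancherel's formula on the lines $\Re s=2$ and $\Re s=\frac52$ therefore gives
\[
\int t^3g^2\le9\int t^3f^2,\qquad\int t^4f^2\le\frac{25}9\int t^4g^2 .
\]
The first inequality says that $W(g)\le3W(f)$. With (\ref{moment4}), the two give $\int t^4f^2\le200\tau\int t^3f^2$. Thus $\int_X^\infty t^3f^2\le X^{-1}\int t^4f^2\le\frac12\int t^3f^2$, and the lemma follows.
\end{proof}

\begin{lemma}\label{test}
Let $U=U_\alpha$, let $D\in V(\Lambda)+\mathbb RL_\infty$, and put $\xi=f_U-f_D$. Let $\rho$ be a zero of $\eta$ with $\beta=\Re\rho\in(0,1]$, and let $X\ge\max(1,400\,\tau(\Lambda))$. Then
\begin{equation}\label{test1}
|\Gamma(\rho)Z_U(\rho)|\le\int_0^X|\xi|\,t^{\beta-1}dt+X^{\beta-2}\left[\left(\int_0^X\xi^2t^3dt\right)^{1/2}+2W(f_U)\right].
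\end{equation}
In particular, if $|U-D|\le\epsilon I$ everywhere, then
\begin{equation}\label{test2}
|\Gamma(\rho)Z_U(\rho)|\le\left(\frac1\beta+\frac12\right)\epsilon X^\beta+2W(f_U)X^{\beta-2}.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{ZL}), $\Gamma(\rho)Z_U(\rho)=\int_0^\infty\xi\,t^{\rho-1}dt$. By the Cauchy--Schwarz inequality, the part over $(X,\infty)$ is at most $X^{\beta-2}(\int_X^\infty\xi^2t^3dt)^{1/2}$ in modulus. Lemma \ref{local} applies to $f_D$, and gives
\[
\left(\int_X^\infty\xi^2t^3\right)^{1/2}\le W(f_U)+\left(\int_0^Xf_D^2\,t^3\right)^{1/2}\le2W(f_U)+\left(\int_0^X\xi^2t^3\right)^{1/2}.
\]
This proves (\ref{test1}). If $|U-D|\le\epsilon I$, then $|F_U-F_D|\le\epsilon/2$ by (\ref{size}). Hence $|\xi|\le\epsilon$, and (\ref{test2}) follows.
\end{proof}

\begin{theorem}\label{lower}
There are an absolute constant $c>0$ and, for each nontrivial zero $\rho$ of $\zeta$, a constant $c_\rho>0$, such that for every finite $\Lambda\subset(0,\infty)$,
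\[
\varepsilon^*(\Lambda)\ge\frac c{\sqrt{1+\tau(\Lambda)}}\qquad\text{and}\qquad
\varepsilon(\Lambda)\ge\frac{c_\rho}{(1+\tau(\Lambda))^{\Re\rho}} .
\]
\end{theorem}

\begin{proof} The two bounds use the two parts of Lemma \ref{nonzero}.
\begin{enumerate}
\item \textbf{For $\varepsilon^*(\Lambda)$:} Since $\mathbb R^4$ has finite dimension, Lemma \ref{nonzero}(ii) provides a finite set $\mathcal R$ of zeros on the critical line and a constant $c_0>0$ such that
\[
\max_{\rho\in\mathcal R}|\Gamma(\rho)Z_{U_\alpha}(\rho)|\ge c_0|\alpha|\qquad(\alpha\in\mathbb R^4).
\]
Fix $X_0\ge1$ such that $2W(f_{U_\alpha})X_0^{-3/2}\le c_0|\alpha|/2$ for all $\alpha$. None of these choices depends on $\Lambda$.

Suppose that $D\in V^*(\Lambda)$ and $|I-D|\le\epsilon I$. By (\ref{gen}), $I-D=U_\alpha-D'$ with $\alpha_0=1$ and $D'\in V(\Lambda\cup\Lambda^\circ)+\mathbb RL_\infty$. As $\tau(\Lambda^\circ)<5$, we may use (\ref{test2}) with $X=\max(X_0,400(\tau(\Lambda)+5))$ at every $\rho\in\mathcal R$. This gives
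\[
\frac{c_0}2\le\frac{c_0|\alpha|}2\le\frac52\,\epsilon\sqrt X,
\]
and the first bound follows.

\item \textbf{For $\varepsilon(\Lambda)$:} By Lemma \ref{nonzero}(i), $\Gamma(\rho)Z_I(\rho)\ne0$. Use (\ref{test2}) with $U=I$ and $X=\max(X_\rho,400\tau)$, where $X_\rho\ge1$ is so large that the last term is at most half of the left side. We obtain $\epsilon\gg_\rho X^{-\Re\rho}$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
(i) If $\Lambda$ consists of any $n\ge2$ positive multiples of $\frac12$, then $\tau\le2+2\ln n$. Hence $\varepsilon^*(\Lambda)\gg1/\sqrt{\ln n}$.

\noindent(ii) The constant $c$ given by the proof is very small, because $|\Gamma(\rho)|<10^{-9}$ at every zero on the critical line. The theorem limits the rate of improvement. It does not exclude bounds that are numerically very good.
\end{remark}

\section{Upper Bounds and the Exact Exponent}

Let $\mu$ be the M\"obius function. We use the classical facts that $\sum_{k\ge1}\mu(k)/k=0$ and
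\[
\sum_{k\le Y}\mu(k)\ll Ye^{-c\sqrt{\ln Y}},\qquad\sum_{k\le Y}\mu(k)\ll_\epsilon Y^{\Theta+\epsilon}\quad(\epsilon>0);
\]
see \cite[\S6.2]{mv} and \cite[\S5.7]{ik}. Let $m_1(y)=\sum_{k\le y}\mu(k)/k$, let $m_2(y)$ be the same sum over odd $k$, and put
\[
m(Y)=\sup_{y\ge Y}\bigl(|m_1(y)|+|m_2(y)|\bigr).
\]
Partial summation and the identity $m_2(y)=\sum_{j\ge0}2^{-j}m_1(2^{-j}y)$ give, for $Y\ge2$,
\begin{equation}\label{mob}
m(Y)\ll(\ln Y)^{-2},\qquad m(Y)\ll_\epsilon Y^{\Theta-1+\epsilon}.
\end{equation}
If $\psi\in C^1[Y,\infty)$ tends to $0$ and $\psi'$ is integrable, partial summation also gives
\begin{equation}\label{abel}
\left|\sum_{k>Y}\frac{\mu(k)}k\psi(k)\right|\le2m(Y)\int_Y^\infty|\psi'(y)|\,dy,
\end{equation}
whether the sum runs over all $k$ or over odd $k$.

We work in the Banach space of complex functions on $(0,\infty)$ with finite norm
\[
\|F\|=\sup_{t>0}\frac{|F(t)|}{\min(1,t)} .
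\]
Put $u_z(t)=\tanh(zt/2)$ for $\Re z>0$. Let $d(F)$ be the distance from $F$ to the complex span of the $u_\lambda$, $\lambda\in\Lambda$. This is a seminorm, and $d(F)\le\|F\|$. Taking real parts and using (\ref{size}), we see that $\varepsilon(\Lambda)\ll d(F_I)$.

By Cauchy's estimates, a family of functions that is holomorphic in $z$ for each $t$, and locally bounded in a weighted supremum norm, is holomorphic in that norm. This covers all the families used below. Let $\Sigma=\{z\ne0:|\arg z|\le\pi/4\}$.

\begin{lemma}\label{blaschke}
Let $\Lambda\subset[\frac12,\infty)$ be finite, with $\tau\ge4$. If $z\in\Sigma$ and $|z|\ge5/\tau$, then
\[
d(u_z)\le2\tau(1+|z|)^2\exp\left(-\frac12\sum_{\lambda\in\Lambda}\frac{\lambda|z|}{(\lambda+|z|)^2}\right).
\]
\end{lemma}

\begin{proof}
For $\Re w>0$ we have $|\tanh w|\le\coth\Re w\le1+1/\Re w$. For $|w|\le1$ we have $|\tanh w|\le2|w|$. Together these give $|\tanh w|\le2(|w|/\Re w)\min(1,|w|)$. Hence $\|u_z\|\le2\tau|1+z|^2$ in the half-plane $\Re z>1/\tau$.

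Let $\Phi$ be a linear functional of norm $1$ that annihilates the $u_\lambda$, $\lambda\in\Lambda$. In that half-plane $\Phi(u_z)/(1+z)^2$ is holomorphic, is bounded by $2\tau$, and vanishes on $\Lambda$. Division by the Blaschke product gives
\[
|\Phi(u_z)|\le2\tau|1+z|^2\prod_{\lambda\in\Lambda}\left|\frac{z-\lambda}{z+\lambda-2/\tau}\right| .
\]
Our assumptions imply $\lambda-1/\tau\ge\lambda/2$ and $\Re z-1/\tau\ge|z|/2$. Therefore
\[
1-\left|\frac{z-\lambda}{z+\lambda-2/\tau}\right|^2=\frac{4(\lambda-1/\tau)(\Re z-1/\tau)}{|z+\lambda-2/\tau|^2}\ge\frac{\lambda|z|}{(\lambda+|z|)^2}.
\]
The lemma now follows from $1-x\le e^{-x}$ and the Hahn--Banach theorem.
\end{proof}

\begin{theorem}\label{upper}
For finite $\Lambda\subset[\frac12,\infty)$ with $\tau=\tau(\Lambda)$ sufficiently large,
\begin{equation}\label{up}
\varepsilon(\Lambda)\ll\tau^{-1}+m(\tau/\ln^3\tau).
\end{equation}
Consequently, as $\tau\to\infty$, uniformly over such sets, $\varepsilon(\Lambda)\to0$ and
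\[
\varepsilon(\Lambda)=\tau^{\Theta-1+o(1)} .
\]
In particular, $\varepsilon(\Lambda)=\tau^{-1/2+o(1)}$ if and only if the Riemann hypothesis holds.
\end{theorem}

\begin{proof}
Put $Y=\tau/\ln^3\tau$. We estimate $d$ on three kinds of functions in turn.
\begin{enumerate}
\item \textbf{For $u_z$:} Let $z\in\Sigma$ and $1/(3Y\ln\tau)\le|z|\le Y$. Since $\lambda+|z|\le\lambda(1+2|z|)$, the sum in Lemma \ref{blaschke} is at least
\[
\frac{\tau|z|}{(1+2|z|)^2}\ge\frac\tau9\min(|z|,|z|^{-1})\ge\frac{\ln^2\tau}{27}.
\]
Thus $d(u_z)\le\tau^{-2}$ for all these $z$, once $\tau$ is large.

\item \textbf{For a simple fraction:} Let $h(w)=4w/(w^2+\pi^2)$ and $h_z(t)=h(zt)$. On $\Sigma$ we have $|h(w)|\ll\min(1,|w|)$, so
\begin{equation}\label{htriv}
\|h_z\|\ll\max(1,|z|)\qquad(z\in\Sigma).
\end{equation}
The partial fraction expansion of the hyperbolic tangent is $\tanh(w/2)=\sum_{k\text{ odd}}k^{-1}h(w/k)$. M\"obius inversion, with absolute convergence for each $t$, gives
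\[
h_z(t)=\sum_{k\text{ odd}}\frac{\mu(k)}k\,u_{z/k}(t).
\]
Suppose that $z\in\Sigma$ and $1/(3\ln\tau)\le|z|\le Y$. Part 1 applies to the terms with $k\le Y$. To the other terms we apply (\ref{abel}) with $\psi(y)=\tanh(zt/(2y))$, for which
\[
\int_Y^\infty|\psi'(y)|\,dy=\int_0^{|z|t/(2Y)}\frac{dr}{|\cosh(re^{i\arg z})|^2}\ll\min(1,t).
\]
For these $z$ we conclude that
\begin{equation}\label{hgood}
d(h_z)\ll\tau^{-1}+m(Y).
\end{equation}

\item \textbf{For $F_I$:} Put
\[
R=F_I-\tfrac12(1-\ln2)\,u_1-(\ln2-\tfrac12)\,u_{1/2}.
\]
By (\ref{FI}) and (\ref{series}), $R$ is holomorphic in the right half-plane, and it is holomorphic and odd near $0$. The coefficients were chosen so that $R'(0)=R(\infty)=0$. Hence $|R(v)|\ll|v|^3e^{-|v|/4}$ on $\Sigma$. For $t>0$, the residue theorem gives
\[
R(t)=\frac1{2\pi i}\int_{\partial\Sigma}R(v)\,\frac{2t}{v^2-t^2}\,dv .
\]
If $v=re^{\pm i\pi/4}$ and $z=(\pi/r)e^{\pm i\pi/4}$, then $2t/(v^2-t^2)=-\frac z2h_z(t)$. By (\ref{htriv}) the integral converges absolutely in norm. Therefore
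\[
d(R)\ll\int_0^\infty r^2e^{-r/4}\max_{z\in\Sigma,\ |z|=\pi/r}d(h_z)\,dr .
\]
For $\pi/Y\le r\le8\ln\tau$ we use (\ref{hgood}). By (\ref{htriv}), the range $r<\pi/Y$ contributes $O(Y^{-2})$, and the range $r>8\ln\tau$ contributes $O(\tau^{-2}\ln^2\tau)$. Since Part 1 covers $u_1$ and $u_{1/2}$, this proves (\ref{up}).
\end{enumerate}
By (\ref{up}) and (\ref{mob}), $\varepsilon(\Lambda)\to0$ and $\varepsilon(\Lambda)\le\tau^{\Theta-1+o(1)}$. The real parts of the nontrivial zeros have infimum $1-\Theta$. So Theorem \ref{lower} gives $\varepsilon(\Lambda)\ge\tau^{\Theta-1-o(1)}$.
\end{proof}

\begin{remark}
(i) Theorems \ref{lower} and \ref{upper} contain a M\"untz theorem. The finite subsets of a countable set in $[\frac12,\infty)$ give arbitrarily small $\varepsilon$, or $\varepsilon^*$, if and only if the sum of the reciprocals of its elements diverges.

\noindent(ii) Under the Riemann hypothesis we also have $\varepsilon^*(\Lambda)=\tau^{-1/2+o(1)}$ for $\Lambda\subset[\frac12,\infty)$. The means $P_4$, $P_5$, $S$ and $N_2$ then leave the exponent unchanged.

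\noindent(iii) The recent preprint \cite{oai} asserts that $\Theta\le\frac78$. Granting this, Theorem \ref{upper} gives $\varepsilon(\Lambda)\le\tau^{-1/8+o(1)}$. Nothing else here depends on that preprint.
\end{remark}

\section{Consequences for Information Measures}

Let $P=(p_i)$ and $Q=(q_i)$ be probability distributions with positive entries on a finite alphabet. For a function $D$ of two variables, write $D(P\|Q)=\sum_iD(p_i,q_i)$. Then $A(P\|Q)=1$, and $L_\infty(P\|Q)$ is the total variation distance.

One might hope to avoid Theorem \ref{lower} by bounding $I(P\|Q)$ with nonlinear functions of the mean divergences. The next lemma rules this out. It is the standard duality between best approximation and matching of moments; for related reductions to small alphabets see \cite{gss}.

\begin{lemma}\label{dual}
Let $V$ be $V(\Lambda)$ or $V^*(\Lambda)$, and let $\nu=\dim V$. Let $\omega$ be $I$ or $A$, and suppose that
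\[
0<\epsilon<\inf_{D\in V}\ \sup_{a\ne b}\frac{|I(a,b)-D(a,b)|}{\omega(a,b)} .
\]
Then there are distributions $P,Q,P',Q'$ on $2\nu+3$ letters such that $D(P\|Q)=D(P'\|Q')$ for all $D\in V$, and
\[
I(P\|Q)-I(P'\|Q')>\begin{cases}\epsilon\,\bigl[I(P\|Q)+I(P'\|Q')\bigr],&\omega=I,\\ \epsilon/2,&\omega=A.\end{cases}
\]
\end{lemma}

\begin{proof}
For each $(a,b)$ with $\omega(a,b)=1$, consider the closed convex set of those $D\in V$ with $|I(a,b)-D(a,b)|\le\epsilon$. By homogeneity these sets have no common point. Some finite intersection of them is bounded, so by compactness finitely many have no common point. By Helly's theorem, $\nu+1$ of them suffice, say those given by $(a_j,b_j)$, $0\le j\le\nu$. Duality between the maximum norm and the sum norm on $\mathbb R^{\nu+1}$ gives real numbers $w_j$ with
\[
\sum|w_j|=1,\qquad\sum w_jI(a_j,b_j)>\epsilon,\qquad\sum w_jD(a_j,b_j)=0\quad(D\in V).
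\]

Let $\kappa>0$ be small. For each $j$ with $w_j>0$, give $(P,Q)$ two letters, with masses $\kappa|w_j|(a_j,b_j)$ and $\kappa|w_j|(b_j,a_j)$. Spread the remaining mass over the other letters, with $p_i=q_i$. Build $(P',Q')$ in the same way from the indices with $w_j<0$. For $D\in V$ and for $D=I$,
\[
D(P\|Q)-D(P'\|Q')=2\kappa\sum w_jD(a_j,b_j).
\]
If $\omega=I$, then $I(P\|Q)+I(P'\|Q')=2\kappa$. If $\omega=A$, the paired letters carry mass at most $2\kappa$, so we may take $\kappa=\frac14$.
\end{proof}

\begin{theorem}\label{pairs}
There is an absolute $c>0$ with the following property. For every finite $\Lambda\subset(0,\infty)$ there are pairs $(P,Q)$ and $(P',Q')$, on at most $2|\Lambda|+21$ letters, which have the same total variation distance and satisfy $M(P\|Q)=M(P'\|Q')$ for all thirteen means $M$ in (\ref{list}) and all $M=K_{1\pm\lambda}$, $\lambda\in\Lambda$, while
\[
I(P\|Q)>\left(1+\frac c{\sqrt{1+\tau(\Lambda)}}\right)I(P'\|Q').
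\]
\end{theorem}

\begin{proof}
By (\ref{gen}), $\dim V^*(\Lambda)\le|\Lambda|+9$. Apply Theorem \ref{lower} and Lemma \ref{dual} with $\omega=I$. Since $A(P\|Q)=A(P'\|Q')=1$, equality of the differences gives equality of the means.
\end{proof}

For the additive error we can find the exact order without any hypothesis on $\zeta$. The obstruction now comes from the zero $\rho_0$ of the factor $1-2^{1-s}$.

\begin{theorem}\label{additive}
Let $\delta_n$ be the supremum of $|I(P\|Q)-I(P'\|Q')|$ over all pairs of distributions on finite alphabets such that
\[
K_{1+k/2}(P\|Q)=K_{1+k/2}(P'\|Q')\qquad\text{for all integers }|k|\le n .
\]
Then $\delta_n\asymp1/\ln n$ for $n\ge2$.
\end{theorem}

\begin{proof}
The sequence $\delta_n$ is bounded and nonincreasing, so we may assume that $n$ is large. Let $\Lambda=\{\frac12,1,\dots,\frac n2\}$, so that $\tau=2\ln n+O(1)$. Put
\[
\delta_n'=\inf_{D\in V(\Lambda)}\sup_{a\ne b}\frac{|I-D|}A=\inf_{D\in V(\Lambda)}\ \sup_{t>0}\ 2\tanh(t/2)\,|F_I(t)-F_D(t)| .
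\]
Summation over the letters gives $\delta_n\le2\delta_n'$, and Lemma \ref{dual} gives $\delta_n\ge\delta_n'/2$. It remains to estimate $\delta_n'$.

\bigskip
\noindent\textbf{(i) For $\delta_n'\gg1/\ln n$:} Suppose that $D\in V(\Lambda)$ and $|I-D|\le\epsilon A$, with $\epsilon\le1$. Since $\frac12\coth\frac t2\le\frac12+\frac1t$, the function $\xi=f_I-f_D$ satisfies
\begin{equation}\label{xi}
|\xi(t)|\le\epsilon\,(1+1/t).
\end{equation}
Let $X=400\tau$. Then $\int_0^X\xi^2t^3dt\ll\epsilon^2X^4$.

We also need a crude bound near $t=0$. Let $g$ correspond to $f=f_D$ as in Lemma \ref{local}. That lemma gives $W(g)\le3W(f_D)\ll X^2$. We have $g(t)=\Pi(e^{-t/2})$ for a polynomial $\Pi$ of degree at most $n$. Let $C=\max_{[0,1]}|\Pi|$. By Markov's inequality, $|\Pi'|\le2n^2C$ on $[0,1]$. So $|\Pi|\ge C/2$ on a subinterval of length $1/(4n^2)$, and
\[
W(g)^2\ge16\int_0^1\Pi(y)^2(1-y)^3dy\gg C^2n^{-8}.
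\]
Thus $C\ll n^4X^2$. Since $f_D(t)=\sum_{k\ge1}[g((2k-1)t)-g(2kt)]$, it follows that
\[
|f_D(t)|\le\int_0^\infty|g'|\le2n^2C\ll n^7 .
\]
Hence $|\xi|\ll n^7$. We use this for $t\le n^{-8}$ and (\ref{xi}) for larger $t$, and obtain $\int_0^X|\xi|\,dt\ll n^{-1}+\epsilon\ln n$. Now (\ref{test1}) at $\rho_0$, together with Lemma \ref{nonzero}(i), gives
\[
1\ll\epsilon\ln n+\frac1{\ln n}.
\]
For large $n$ this forces $\epsilon\gg1/\ln n$.

\bigskip
\noindent\textbf{(ii) For $\delta_n'\ll1/\ln n$:} Let $\|F\|_*=\sup_{t>0}\min(1,t)|F(t)|$, and let $d_*$ be the distance in this norm to the complex span of the $u_\lambda$, $\lambda\in\Lambda$. Then $d_*\le d$ and $\delta_n'\le2d_*(F_I)$.

Let $z\in\Sigma$ and $\frac12\le|z|\le n^{1/100}$. In the sum of Lemma \ref{blaschke}, each term with $\lambda\ge\sqrt n$ is at least $1/(8\lambda)$. These terms add up to at least $\frac18\ln n-O(1)$. So $d(u_z)\ll n^{1/50-1/16}\ln n\ll n^{-1/25}$. Also $d_*(1)\le\|1-u_{n/2}\|_*\ll1/n$. As $\phi(zt)=(1-u_z(t))/2$, we have, for these $z$,
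\begin{equation}\label{phi}
d_*\bigl(\phi(zt)\bigr)\ll n^{-1/25}.
\end{equation}

Next we approximate exponentials. From $\eta(s)/\zeta(s)=1-2^{1-s}$ we get
\[
\sum_{k\ge1}\mu(k)\phi(kw)=e^{-w}-2e^{-2w}\qquad(\Re w>0).
\]
Put $Y=n^{1/400}$ and $\ell=\lfloor\log_2Y\rfloor$. Telescoping gives
\begin{equation}\label{tele}
e^{-w}=\sum_{j=0}^{\ell-1}\Bigl(1-\frac j\ell\Bigr)2^j\sum_{k\ge1}\mu(k)\phi(2^jkw)+\frac1\ell\sum_{j=1}^\ell2^je^{-2^jw}.
\end{equation}
For $w\in\Sigma$, the last term is $O(1/(\ell|w|))$. The function $v\phi(v)$ has uniformly bounded variation on the rays of $\Sigma$. So by (\ref{abel}) and (\ref{mob}), the terms of (\ref{tele}) with $k>Y$ contribute
\[
\ll\frac{\ell\,m(Y)}{|w|}\ll\frac1{|w|\ln n}.
\]
Now take $w=zt$, where $z\in\Sigma$ and $\frac12\le|z|\le2Y$. The terms with $k\le Y$ have $\frac12\le|2^jkz|\le Y^3$, so (\ref{phi}) applies to them. The moduli of their coefficients add up to at most $Y^2$. Therefore
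\[
d_*(e^{-zt})\ll Y^2n^{-1/25}+\frac1{|z|\ln n}\ll\frac1{|z|\ln n}.
\]
For integers $1\le k\le Y$, Cauchy's formula on the circle $|z-k|=k/2$ then gives $d_*(te^{-kt})\ll1/(k^2\ln n)$. For $k>Y$ we use $\|e^{-kt}\|_*\le k^{-1}$ and $\|te^{-kt}\|_*\le k^{-2}$. The series (\ref{series}) converges absolutely in $\|\cdot\|_*$, and we conclude that
\[
d_*(F_I)\ll\frac1n+\frac1{\ln n}\sum_{k\le Y}\left(\frac{|\sigma_k|}k+\frac1{k^2}\right)+\frac1Y\ll\frac1{\ln n}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{bae} L. B\'aez-Duarte, A general strong Nyman--Beurling criterion for the Riemann hypothesis, arXiv:math/0505453 (2005).

\bibitem{bbls} L. B\'aez-Duarte, M. Balazard, B. Landreau and E. Saias, Notes sur la fonction $\zeta$ de Riemann, 3, \textit{Adv. Math.} \textbf{149} (2000), 130--144.

\bibitem{be} P. Borwein and T. Erd\'elyi, \textit{Polynomials and Polynomial Inequalities}, Springer, 1995.

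\bibitem{bur} J.-F. Burnol, A lower bound in an approximation problem involving the zeros of the Riemann zeta function, \textit{Adv. Math.} \textbf{170} (2002), 56--70.

\bibitem{dya} K. M. Dyakonov, Differentiation in star-invariant subspaces I, \textit{J. Funct. Anal.} \textbf{192} (2002), 364--386.

\bibitem{erd} T. Erd\'elyi, Inequalities for exponential sums, \textit{Sb. Math.} \textbf{208} (2017), 433--464.

\bibitem{gin} C. Gini, Di una formula comprensiva delle medie, \textit{Metron} \textbf{13} (1938), 3--22.

\bibitem{gss} A. Guntuboyina, S. Saha and G. Schiebinger, Sharp inequalities for $f$-divergences, \textit{IEEE Trans. Inform. Theory} \textbf{60} (2014), 104--121.

\bibitem{ik} H. Iwaniec and E. Kowalski, \textit{Analytic Number Theory}, American Mathematical Society, 2004.

\bibitem{kad} H. Kadiri, Une r\'egion explicite sans z\'eros pour la fonction $\zeta$ de Riemann, \textit{Acta Arith.} \textbf{117} (2005), 303--339.

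\bibitem{leh} D. H. Lehmer, On the compounding of certain means, \textit{J. Math. Anal. Appl.} \textbf{36} (1971), 183--200.

\bibitem{mv} H. L. Montgomery and R. C. Vaughan, \textit{Multiplicative Number Theory I. Classical Theory}, Cambridge University Press, 2007.

\bibitem{oai} OpenAI, The quasi-Riemann hypothesis: a zero-free half-plane $\Re s>7/8$, preprint (2026), github.com/openai/math.

\bibitem{sal} R. Salem, Sur une proposition \'equivalente \`a l'hypoth\`ese de Riemann, \textit{C. R. Acad. Sci. Paris} \textbf{236} (1953), 1127--1128.

\bibitem{tan1} I. J. Taneja, Sequences of inequalities among differences of Gini means and divergence measures, arXiv:1105.5802 (2011).

\bibitem{tan2} I. J. Taneja, Refinement of Gini-means inequalities and connections with divergence measures, arXiv:1111.5241 (2011).

\bibitem{tan3} I. J. Taneja, Nested inequalities among divergence measures, arXiv:1111.6372 (2011).

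\bibitem{tit} E. C. Titchmarsh, \textit{The Theory of the Riemann Zeta-Function}, 2nd ed., Oxford University Press, 1986.

\bibitem{top} F. Tops\o e, Some inequalities for information divergence and related measures of discrimination, \textit{IEEE Trans. Inform. Theory} \textbf{46} (2000), 1602--1609.

\end{thebibliography}

\end{document}
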